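\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newcommand\DD{\mathsf{D}}
\newcommand\HH{\mathsf{H}}
\newcommand\ep{\varepsilon}
\newcommand\Ex{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\St{\mathfrak{S}}
\newcommand\MM{\mathcal{M}}
\newcommand\nn{\mathsf{n}}
\newcommand\hgt{\mathsf{ht}}
\newcommand\dist{\mathsf{dist}}
\newcommand\GL{\mathrm{GL}}
\newcommand\SL{\mathrm{SL}}
\newcommand\bG{\mathbf{G}}
\newcommand\bB{\mathbf{B}}
\newcommand\bA{\mathbf{A}}
\newcommand\bU{\mathbf{U}}
\newcommand\pr{\mathsf{Pr}}

\numberwithin{equation}{section}
\newtheoremstyle{mythm}{9pt}{9pt}{\itshape}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}
\newtheoremstyle{mydef}{9pt}{9pt}{\normalfont}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}
\theoremstyle{mythm}
\newtheorem{thm}[equation]{Theorem.}
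\newtheorem{pro}[equation]{Proposition.}
\newtheorem{lem}[equation]{Lemma.}
\theoremstyle{mydef}
\newtheorem{ass}[equation]{Assumption.}
\newtheorem{exa}[equation]{Example.}
\newtheorem{app}[equation]{Application.}

\begin{document}
\title{Comparing entropy rates of random walks on linear groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a finitely supported random walk on a group of matrices over any field, and assume
that the group generated by the steps has no non-trivial normal subgroup of unipotent
matrices. This holds, for instance, when the group is irreducible.
We compare the entropy of the position at time $n$ with that of an arbitrary perturbation,
which may have memory. The two entropy rates differ by at most a constant times the square
root of the Kullback-Leibler divergence rate. Under the same assumptions, the entropy at
time $n$ is $nh+O(\log n)$, the information satisfies Gaussian concentration and a central
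limit theorem (possibly with variance zero), the asymptotic R\'enyi entropy is continuous
at order $1$, and the asymptotic entropy $h$ is continuously differentiable among step
distributions with the given support. The group need not be discrete, and the matrix
entries may be transcendental. Without the assumption on unipotent subgroups, the
comparison can fail.
\end{abstract}

\maketitle
\markboth{{\sf Entropy rates on linear groups}}{{\sf Entropy rates on linear groups}}
\baselineskip 15pt

\section{Introduction}\label{sec:intro}

In \cite{HiWo}, building on work of {\sc B\"ocherer and Amjad}~\cite{BoeAm},
{\sc Hirschler and Woess} bound the change in the entropy rate of a process on a rooted
tree in terms of the Kullback-Leibler divergence of a perturbation. When the local
entropies of the reference process are asymptotically constant, and under suitable
tightness conditions, a vanishing divergence rate leaves the entropy rate unchanged.
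An example of theirs shows that this is not so for general reference processes.

On a tree, the present position determines the whole history. Here we ask for the same
comparison when different histories may lead to the same position. The basic case is a
random walk $Z_n=X_1\cdots X_n$ on a group, with independent steps of law $\mu$.
If $\mu_n$ is the law of $Z_n\,$, then the relevant rate is the asymptotic entropy
$h=\lim_n \HH(\mu_n)/n$ of {\sc Avez}~\cite{Av}. The results of \cite{BoeAm}, \cite{HiWo}
control the entropy of the sequence of steps, but not the part of it which is lost in
forming their product. The answer now depends on the group, and it is negative for some
groups of $2\times 2$ matrices.

We give a positive answer for every finitely supported $\mu$ on $\GL_d(K)$, where $K$ is
any field, provided that the group generated by the support has no non-trivial normal
subgroup of unipotent matrices. For every $n$ and every probability measure $\pi$ on
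that group,
\begin{equation}\label{eq:main}
\left|\frac{\HH(\pi)}{n}-\frac{\HH(\mu_n)}{n}\right|
\le C\,\sqrt{\frac{\DD(\pi\|\mu_n)}{n}}\,,
\end{equation}
where $C$ depends only on $\mu$. The exponent $1/2$ cannot be improved.
For the same walks we prove (1) that $\HH(\mu_n)=nh+O(\log n)$, (2) that the information
$-\log\mu_n(Z_n)$ has Gaussian concentration at scale $\sqrt n$ and obeys a central limit
theorem, possibly with variance zero, and (3) that $h$ is a $C^1$ function of $\mu$ when
the support is fixed. Neither symmetry of $\mu$ nor discreteness of the group is needed.

Let us compare this with earlier work. The law of large numbers for the information is
due to {\sc Derriennic}~\cite{De} and {\sc Kaimanovich and Vershik}~\cite{KaVe}, and holds
on all groups. {\sc Golubeva, Pan and Tamuz}~\cite{GPT} study its large deviations by
means of asymptotic R\'enyi entropies, which can jump at order $1$. For groups with the
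rapid decay property, such a jump is excluded by results of {\sc Anderson-Sackaney,
de Laat, Samei and Wiersma}~\cite{ALSW}; already $\SL_3(\Z)$ lacks that property.
On hyperbolic groups, $h$ depends continuously on $\mu$ by {\sc Erschler and
Kaimanovich}~\cite{ErKa}, is Lipschitz by {\sc Ledrappier}~\cite{Le}, and is analytic by
{\sc Gou\"ezel}~\cite{Go}, which for those groups is stronger than (3).
{\sc Mathieu and Sisto}~\cite{MaSi} obtain differentiability for classes of walks on
acylindrically hyperbolic groups. {\sc Silva}~\cite{Si} proves continuity in cases where
the Poisson boundary has a suitable known model, among them Zariski dense discrete
subgroups of $\SL_d(\R)$. To our knowledge, \eqref{eq:main} and (1)--(3) are new even for
$\SL_3(\Z)$, and for general finitely generated dense subgroups of $\SL_2(\R)$.

Everything follows from one fact, Theorem \ref{thm:decode}: if $Z_n$ is multiplied on the
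right by an unknown, fixed group element, then $O(\log n)$ additional bits suffice to
recover $Z_n$ from the product, up to an excess with exponential tails.
To see this, we embed the group into matrix groups over local fields, in general in a
continuum of ways. For each embedding, the walk spends most of its time near a flat which
can be read off from the product. The main point is that only polynomially many group
elements of word length at most $n$ can be near such flats for most embeddings at once,
although the product of the flats may have infinite dimension. We deduce this from
Ramsey's theorem and a compactness property of logarithms of polynomials.

Several ideas are borrowed. Bounding conditional entropies by thin subsets of the group
is the principle of the ray and strip criteria of {\sc Kaimanovich}~\cite{Ka}.
All places of the rational field are used simultaneously by {\sc Brofferio and
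Schapira}~\cite{BrSch}. Heights on finitely generated fields that are defined by
integration over embeddings go back to {\sc Moriwaki}~\cite{Mo}. The passage from a small
defect of additivity to limit theorems and differentiability follows the strategy
of \cite{MaSi}; we apply it to the information itself instead of a distance.

Notation and the facts that we quote are in \S\ref{sec:setting}, and the geometry is in
\S\ref{sec:flats}. The comparison theorem is stated and discussed in \S\ref{sec:compare},
including a version for cross sections of the tree as in \cite{HiWo}. Statements (2) and
(3) are the subject of \S\ref{sec:fluct}. The theorems are proved in the Appendix.

\section{Setting, notation, and background}\label{sec:setting}

\noindent\textbf{A. Trees, walks, and entropies}

\smallskip

Let $K$ be a field, $\St\subset\GL_d(K)$ a finite non-empty set, and $\Gamma$ the group
generated by $\St$, with identity $e$. Except in Example \ref{ex:wreath}, we require the
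following.

\begin{ass}\label{ass}
The only normal subgroup of $\Gamma$ that consists of unipotent matrices is $\{e\}$.
\end{ass}

By Kolchin's theorem, this holds when $\Gamma$ acts irreducibly, or completely reducibly,
on $K^d$. It also holds for Zariski dense subgroups of connected reductive groups, and
for linear groups without non-trivial abelian normal subgroups.

Let $\MM$ be the open simplex of probability measures with support exactly $\St$.
For $\mu\in\MM$, let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\mu_n$ be the
law of $Z_n=X_1\cdots X_n\,$. We write $\pr_\mu$ and $\Ex_\mu$ for probability and
expectation, often without the index. Logarithms are natural, and
$$
\HH(\pi)=-\sum_x\pi(x)\log\pi(x)\,,\qquad
\DD(\pi\|\pi')=\sum_x\pi(x)\log\frac{\pi(x)}{\pi'(x)}\,.
$$
The \emph{information} is $I_n=-\log\mu_n(Z_n)$, so that $\Ex(I_n)=\HH(\mu_n)$ and
\begin{equation}\label{eq:trivial}
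0\le I_n\le n\,\max_{s\in\St}\log\bigl(1/\mu(s)\bigr).
\end{equation}
By subadditivity, $h=h(\mu)=\lim_n\HH(\mu_n)/n=\inf_n\HH(\mu_n)/n$.
The letters $C$ and $c$ denote positive constants that may change from line to line.

The finite words over $\St$ form a tree $T$ whose root $o$ is the empty word.
For $x=s_1\cdots s_n$ put $|x|=n$ and $\Q(x)=\mu(s_1)\cdots\mu(s_n)$. By a
\emph{cross section} we mean a set $S\subset T\setminus\{o\}$ in which no word is a prefix
of another, and on which $\Q$ has total mass $1$. We denote the restriction by $\Q_S\,$.
A probability measure $\Prob$ on $S$ has the expected length
$\ell(\Prob)=\sum_x|x|\,\Prob(x)$. Multiplying out the words transports $\Prob$ to a
measure $\overline\Prob$ on $\Gamma$.

\medskip
\noindent\textbf{B. Polynomial models and places}

\smallskip

In characteristic $0$, let $\mathcal O=\Z[1/N]$ for some $N\ge1$, and let $\mathcal F$
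consist of $\R$ and the $p$-adic fields for the primes $p$ dividing $N$. In characteristic
$p$, let $\mathcal O=\mathbb F_p[t_0]$, and let $\mathcal F$ consist of the single field
$\mathbb F_p((1/t_0))$. With the usual absolute values, $\mathcal O$ is a discrete subgroup
of $\prod_{F\in\mathcal F}F$, and
\begin{equation}\label{eq:product}
\prod_{F\in\mathcal F}|a|_F\ge1\qquad\text{for all }a\in\mathcal O\setminus\{0\}.
\end{equation}
Write $R_0=\mathcal O[t_1,\dots,t_q]$, where $q\ge 0$, and $K_0$ for its field of fractions.

\begin{lem}\label{lem:model}
For suitable $\mathcal O$ and $q$, and after changing $d$, the group $\Gamma$ can be
realised in $\GL_d(K_0)$ in such a way that

\emph{(a)} there is $\Delta\in R_0\setminus\{0\}$ such that $\Delta\, g$ has entries in
$R_0$ for all $g\in\Gamma$, and

\emph{(b)} the identity component $\bG$ of the Zariski closure of $\Gamma$ is reductive.
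\end{lem}

\begin{proof}
Replace the given representation with the direct sum of its composition factors over the
algebraic closure of $K$. The kernel is normal and unipotent, hence trivial. The entries of
the new matrices lie in a finitely generated domain $R$, which we may take to be infinite.
By Noether normalisation, after inverting an integer in characteristic $0$, the ring $R$ is
a finite module over a ring of the form $R_0\,$. In characteristic $p$, adjoin to both rings
the $p^k$-th roots of $t_0,\dots,t_q\,$, and use these as the new variables. For large $k$
this makes the field of fractions $K_1$ of $R$ separable over $K_0\,$.

Now regard $K_1^d$ as a vector space over $K_0\,$. It is spanned by the $\Gamma$-invariant,
finitely generated $R_0$-module $R^d$. Choosing a basis inside this module, and a common
denominator $\Delta$ for the coordinates of its generators, we get (a). By separability,
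over the algebraic closure the new representation is the sum of the conjugates of the
previous one, so it is completely reducible. The unipotent radical of the Zariski closure
acts trivially on each irreducible summand, whence (b).
\end{proof}

Our results concern only the abstract group, so we work with this model from now on.
For $F\in\mathcal F$, let $\widehat F$ be the completion of an algebraic closure of $F$.
Let $B_F\subset F$ be the ball around $0$ with radius $\varrho\in|F^\times|$, equipped with
normalised Haar measure $dt$. For $a\in\widehat F$, the set $\{t\in B_F:|t-a|<\eta\}$ has
diameter at most $2\eta$, so that
\begin{equation}\label{eq:small}
\int_{B_F}\mathbf 1_{[\,|t-a|<\eta\,]}\,dt\le C\eta/\varrho\,,
\end{equation}
with $C$ depending only on $F$. Therefore we can fix $\varrho$ so large that
\begin{equation}\label{eq:radius}
\int_{B_F}\log|t-a|\,dt\ge1\qquad\text{for all }a\in\widehat F.
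\end{equation}
Let $m$ be the average of the product measures on the finitely many spaces $B_F^{\,q}$,
a probability measure on their disjoint union. A non-zero polynomial vanishes only on a null
set, and $R_0$ is countable. Thus, for almost every point $v$, evaluation at $v$ embeds $K_0$
into the respective field $F$. We call these points \emph{places}, write $\Omega$ for the
set of places, and $g(v)\in\GL_d(F)$ for the image of $g\in\Gamma$.

We use the Euclidean or Hermitian norm on vectors in the archimedean case, the maximum norm
otherwise, and the associated operator norms. Put
$$
\nn(g)=\log\max\{\|g\|,\|g^{-1}\|\}\quad\text{for }g\in\GL_d(\widehat F)\,,\qquad
\nn_v(g)=\nn\bigl(g(v)\bigr)\quad\text{for }g\in\Gamma.
$$
These functions are non-negative, subadditive and invariant under inversion.

\medskip
\noindent\textbf{C. Products of random matrices}

\smallskip

The normal subgroup $\Gamma^\circ=\Gamma\cap\bG$ has finite index. Let
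$0=\tau_0<\tau_1<\dots$ be the times when $Z_n\in\Gamma^\circ$, and write
$W_j=Z_{\tau_j}=Y_1\cdots Y_j\,$. The $Y_j$ are independent and identically distributed,
and $\tau_1$ has an exponential moment, locally uniformly in $\mu$. The possible values of
$Y_1$ generate the semigroup $\Gamma^\circ_+$ of all products of elements of $\St$ that lie
in $\bG$. It is Zariski dense in $\bG$, since the Zariski closure of a semigroup of
invertible matrices is a group.

By dominated convergence, the density of the law of $(X_1,\dots,X_{\tau_1})$ under
$\pr_{\mu'}$ with respect to its law under $\pr_\mu$ has second moment tending to $1$, as
$\mu'\to\mu$. Given $\eta>0$, the Cauchy-Schwarz inequality thus yields, for all $\mu'$
close enough to $\mu$,
\begin{equation}\label{eq:change}
\pr_{\mu'}(\mathcal E)\le(1+\eta)^k\,\pr_\mu(\mathcal E)^{1/2}
\quad\text{whenever $\mathcal E$ depends on only $k$ of the }Y_j\,.
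\end{equation}

Fix a place $v$, and enlarge the corresponding local field $F$ by a finite extension over
which $\bG$ splits. Let $\rho:\bG\to\GL_{d'}$ be an absolutely irreducible algebraic
representation over $F$. As $\bG$ is connected, $\Gamma_+^\circ$ acts strongly irreducibly.
Each $\rho(g)$ can be written as $k\,a\,k'$ with isometries $k,k'$ and a diagonal matrix
$a$, whose entries have absolute values $\sigma_1(g)\ge\dots\ge\sigma_{d'}(g)$. Let
$\lambda_i=\lim_n\frac1n\log\sigma_i(W_n)$ be the Lyapunov exponents under $\pr_\mu\,$,
and let $r$ be the multiplicity of $\lambda_1\,$. We quote three facts.

\begin{itemize}
\item[(R1)] For each $\ep>0$ there are $C,c>0$ such that, for all $i$ and $n$,
$$\pr_\mu\bigl[\,|\log\sigma_i(W_n)-n\lambda_i|>\ep n\,\bigr]\le Ce^{-cn}.$$
\item[(R2)] For each vector $x\ne0$, we have
$\frac1n\log\|\rho(Y_n\cdots Y_1)x\|\to\lambda_1$ almost surely.
\item[(R3)] The ratio $\sigma_1/\sigma_r$ is bounded on $\Gamma_+^\circ$.
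\end{itemize}

They go back to Le Page, to Furstenberg, and to {\sc Guivarc'h and Raugi}~\cite{GuRa},
respectively. For general local fields, see {\sc Benoist and Quint}~\cite[Chapters 13, 4
and 10]{BeQu}. There, (R3) takes the form that each simple root is either bounded on the
Cartan projections of the semigroup, or positive on the Lyapunov vector. This gives our
formulation because, up to bounded errors, the $\log\sigma_i$ are the values of the weights
on the Cartan projection, and each weight is the highest one minus a sum of simple roots.

\section{Heights and flats}\label{sec:flats}

\noindent\textbf{A. A height function}

\smallskip

The \emph{height} of $g\in\Gamma$ is
$$
\hgt(g)=\int_\Omega\nn_v(g)\,dm(v)\,.
$$

\begin{lem}\label{lem:height}
The height is finite, and it has the following properties.

\emph{(a)} For each $u>0$, the set $\{g\in\Gamma:\hgt(g)\le u\}$ is finite.

\emph{(b)} The functions $v\mapsto\nn_v(g)\big/\bigl(1+\hgt(g)\bigr)$, $g\in\Gamma$, form a
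relatively compact subset of $L^1(m)$.
\end{lem}

\begin{proof}
Let $P\in R_0\setminus\{0\}$. Factorise $P$ as a polynomial in $t_i\,$, the other variables
being fixed. By \eqref{eq:radius}, the integral of $\log|P|$ over $t_i$ is at least
$\deg_{t_i}P$ plus the logarithm of the absolute value of the leading coefficient.
Repeat this with the leading coefficient and the remaining variables, and finally use
\eqref{eq:product}. We find that $\log|P|$ is integrable, and that
$\int\log|P|\,dm\ge\deg_{t_i}P$.

Now let $P$ range over the non-zero entries of $\Delta\,g$ and $\Delta\,g^{-1}$. Then
\begin{equation}\label{eq:entries}
0\le\nn_v(g)+\log|\Delta(v)|-\max_P\log|P(v)|\le\log d\,.
\end{equation}
So the height is finite, and each such $P$ satisfies
\begin{equation}\label{eq:degree}
\deg_{t_i}P\le\int\log^+|P|\,dm\le\hgt(g)+C\,.
\end{equation}

(a) If $\hgt(g)\le u$, the degrees are bounded. The coefficients are bounded in each
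$F\in\mathcal F$ as well. Otherwise, after division by their largest coefficients, a
sequence of these polynomials would converge to a non-zero polynomial, while
$|P|\to\infty$ almost everywhere on $B_F^{\,q}$. By Fatou's lemma, this contradicts
\eqref{eq:degree}. Since $\mathcal O$ is discrete, only finitely many $P$ can occur.

(b) Let $\ep>0$. Partition each $B_F$ into finitely many cells of small diameter. Choose a
cell according to its measure, and then $t,t'$ independently and uniformly in it. If the
cells are small enough, then
$$
\Ex\,\bigl|\log|t-a|-\log|t'-a|\bigr|\le\ep\qquad\text{for all }a\in\widehat F.
$$
Indeed, $\max\{\log|t-a|,-A\}$ is $e^A$-Lipschitz in $t$, and by \eqref{eq:small} its
$L^1$-distance from $\log|t-a|$ is at most $Ce^{-A}$.

Take the product partition of $\Omega$, and choose $v,v'$ in a common cell in the same way.
We pass from $v$ to $v'$ one coordinate at a time, factorising $P$ in that coordinate.
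This gives $\Ex\,\bigl|\log|P(v)|-\log|P(v')|\bigr|\le\ep\sum_i\deg_{t_i}P$. By
\eqref{eq:entries} and \eqref{eq:degree},
$$
\Ex\,|\nn_v(g)-\nn_{v'}(g)|\le C\ep\,\bigl(1+\hgt(g)\bigr)+C\,,
$$
with $C$ independent of $\ep$ and $g$. In view of (a), all but finitely many of our
functions are within $2C\ep$ of their averages over the cells. These averages form a
bounded subset of a finite-dimensional space, so the family is totally bounded.
\end{proof}

\medskip
\noindent\textbf{B. Few elements are near a family of flats}

\smallskip

A matrix $\gamma\in\GL_d(\widehat F)$, to be called a \emph{frame}, determines the
\emph{flat} of all $\gamma a$, where $a$ is invertible and diagonal. For $g\in\Gamma$, its
distance from that flat at the place $v$ is
$$
\dist_v(g,\gamma)=\inf_a\,\nn\bigl((\gamma a)^{-1}g(v)\bigr).
$$
This is upper semicontinuous in $(v,\gamma)$. If $\dist_v(g_i,\gamma)<M$ for several
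elements $g_i\,$, then taking logarithms of the absolute values of the diagonal entries,
we find points $b_i\in\R^d$ with
\begin{equation}\label{eq:flat}
\bigl|\nn_v(g_i^{-1}g_j)-\|b_i-b_j\|_\infty\bigr|\le2M\,.
\end{equation}

\begin{pro}\label{pro:few}
There is $\delta>0$ such that for every $M$ there is $C$ with the following property.
For any measurable family of frames $(\gamma_v)_{v\in\Omega}\,$, the set
$$
L=\bigl\{g\in\Gamma: m\{v:\dist_v(g,\gamma_v)\ge M\}\le\delta\bigr\}
$$
contains at most $C u^C$ elements of height at most $u$, for each $u\ge1$.
\end{pro}

\begin{proof}
Let $k=4^d+1$. Any $k$ points in $(\R^d,\|\cdot\|_\infty)$ lie in a cube whose side is
their diameter. Dividing it into $4^d$ equal cubes, we see that their smallest distance
is at most a quarter of their largest one.

Put $\ep=1/(10k^2)$. By Lemma \ref{lem:height}(b), there is a finite set $\Phi$ of
non-negative functions in $L^1(m)$ such that each function $v\mapsto\nn_v(g)/u$ with
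$u\ge1$ and $\hgt(g)\le2u$ is within $\ep$ of a member of $\Phi$. Choose $\delta>0$ such
that every $\phi\in\Phi$ has integral at most $1/10$ over every set of measure at most
$k\delta$. By Ramsey's theorem there is $J$ such that any colouring of the pairs from a
$J$-element set with $|\Phi|$ colours has a monochromatic subset of size $k$.

Let $u\ge u_0=\max\{1,40M\}$. We claim that there are no $g_1,\dots,g_J\in L$ with
$$
u/2\le\hgt(g_i^{-1}g_j)\le2u\qquad\text{for all }i\ne j\,.
$$
Suppose that there are, and put $f_{ij}(v)=\nn_v(g_i^{-1}g_j)/u$. After renumbering, there
is one $\phi\in\Phi$ with $\|f_{ij}-\phi\|_1\le\ep$ for all $1\le i<j\le k$.
In particular, $\int\phi\,dm\ge1/2-\ep\ge4/10$.

Outside a set of places of measure at most $k\delta$, each of $g_1,\dots,g_k$ has distance
less than $M$ from the flat of $\gamma_v\,$. At those places, \eqref{eq:flat} gives
$$
\min_{i<j\le k}f_{ij}\le\frac14\max_{i<j\le k}f_{ij}+\frac{3M}{u}\,,
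\qquad\text{whence}\qquad
\phi\le\frac53\sum_{i<j\le k}|f_{ij}-\phi|+\frac{4M}{u}\,.
$$
Integrating, $\int\phi\,dm\le k^2\ep+4M/u+1/10\le3/10$. This contradiction proves the claim.

Consider balls for the left-invariant pseudometric $\hgt(g^{-1}g')$. By taking a maximal
$(u/2)$-separated subset, we see that the part of $L$ in any ball of radius $u\ge u_0$ is
covered by $J$ balls of radius $u/2$. After at most $1+\log_2u$ repetitions, the radius is
below $u_0\,$. By Lemma \ref{lem:height}(a), balls of that radius have bounded cardinality.
\end{proof}

\medskip
\noindent\textbf{C. The walk follows a flat}

\smallskip

In this part the place $v$ is fixed, and $F$ is enlarged as in \S\ref{sec:setting}.C.
We use the standard structure theory of split reductive groups; see \cite{Bo}, \cite{Ja}.
Let $\bB=\bA\bU$ be a Borel subgroup with split maximal torus $\bA$ and unipotent radical
$\bU$, and let $\bB^-$ be the opposite Borel subgroup. Let $\rho$ be an irreducible
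representation whose highest weight $\chi$ is strictly dominant. In a basis of weight
vectors, let $x_+$ be the vector of weight $\chi$, and $f_+$ the corresponding coordinate
functional. Since $\bG(F)/\bB(F)$ is compact, we can choose for each $g\in\bG(F)$ an
element $k(g)\in g\,\bB(F)$ in a fixed compact set.

\begin{lem}\label{lem:align}
There are frames $\gamma(g)$, $g\in\Gamma^\circ$, and for each $\ep>0$ a number $M$, such
that for all $y,z\in\Gamma^\circ$,
$$
\|\rho(zy)x_+\|\ge\ep\,\|\rho(z)\|\,\|\rho(y)x_+\|
\quad\Longrightarrow\quad\dist_v\bigl(z,\gamma(zy)\bigr)<M\,.
$$
\end{lem}

\begin{proof}
We have $k(zy)^{-1}z\,k(y)=au$ with $a\in\bA(F)$ and $u\in\bU(F)$. The vectors
$\rho(y)x_+$ and $\rho\bigl(k(y)\bigr)x_+$ are proportional. So the hypothesis implies,
with constants that come from the compact set,
$$
|\chi(a)|\ge c\,\ep\,\|\rho(au)\|\ge c'\ep\,\|f_+\circ\rho(au)\|
=c'\ep\,|\chi(a)|\,\|f_+\circ\rho(u)\|\,.
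$$
Thus $f=f_+\circ\rho(u)$ satisfies $1=|f(x_+)|\ge c'\ep\,\|f\|$.

This confines $u$ to a compact set. Indeed, the cosets in the compact space
$\bB^-(F)\backslash\bG(F)$ for which $f=f_+\circ\rho(g)$ satisfies
$|f(x_+)|\ge c'\ep\,\|f\|$ form a closed set. As $\chi$ is strictly dominant, the Bruhat
decomposition shows that $f_+\bigl(\rho(g)x_+\bigr)\ne0$ only on the big cell
$\bB^-(F)\bU(F)$, whose image in the quotient is homeomorphic with $\bU(F)$.

Choose $\gamma_0$ such that $\gamma_0^{-1}\bA\gamma_0$ is diagonal in $\GL_d\,$, and put
$\gamma(g)=k(g)\gamma_0\,$. Then
$$
z=\gamma(zy)\cdot(\gamma_0^{-1}a\gamma_0)\cdot\gamma_0^{-1}u\,k(y)^{-1},
$$
and the last factor lies in a compact set that depends only on $\ep$.
\end{proof}

\begin{pro}\label{pro:follow}
Given $\mu\in\MM$, the place $v$ and $\beta\in(0,1)$, there is an integer $M$ such that
for all $\mu'\in\MM$ with $\|\mu'-\mu\|_1<1/M$, all $g\in\Gamma^\circ$ and all integers
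$1\le t\le n$,
\begin{equation}\label{eq:follow}
\pr_{\mu'}\Bigl[\#\bigl\{j\in(n-t,n]:\dist_v\bigl(W_j,\gamma(W_ng)\bigr)\ge M\bigr\}
>\beta t\Bigr]\le Me^{-t/M}.
\end{equation}
\end{pro}

\begin{proof}
Put $x_j=\rho(Y_{j+1}\cdots Y_n\,g)x_+\,$. By Lemma \ref{lem:align}, it suffices to find
$\ep>0$ such that, outside an event of probability at most $Ce^{-ct}$,
\begin{equation}\label{eq:good}
\|\rho(W_j)x_j\|\ge\ep\,\|\rho(W_j)\|\,\|x_j\|
\end{equation}
for all but $\beta t$ of the indices $j\in(n-t,n]$. If $r=d'$, then (R3) gives this for
all $j$. So suppose $r<d'$.

\smallskip
\emph{The slow subspaces.} For $z\in\Gamma^\circ$ with $\rho(z)=kak'$, let $E(z)$ be the
preimage under $k'$ of the span of the last $d'-r$ basis vectors. For a vector $x\ne0$ and
a subspace $E$, let $\vartheta(x,E)=\inf_{y\in E}\|x-y\|/\|x\|$. Then
\begin{equation}\label{eq:slow}
\sigma_r(z)\,\vartheta\bigl(x,E(z)\bigr)\le\frac{\|\rho(z)x\|}{\|x\|}
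\le\sigma_1(z)\,\vartheta\bigl(x,E(z)\bigr)+\sigma_{r+1}(z)\,.
\end{equation}
We metrise the Grassmannian by $\sup_x|\vartheta(x,E)-\vartheta(x,E')|$. Applying
\eqref{eq:slow} to the vectors of $E(z)$ and of $E(yz)$, we see that these two subspaces
have distance at most
$$
\|\rho(y)\|\,\|\rho(y)^{-1}\|\,\sigma_{r+1}(z)/\sigma_r(z)\,.
$$
Write $E_{i,j}=E(Y_{i+1}\cdots Y_j)$. Call an interval $(i,j]$ of length $l\ge2$
\emph{defective} if $E_{i,j}$ and $E_{i+1,j}$ have distance greater than $e^{-c_0l}$.
We use (R1), the gap $\lambda_r>\lambda_{r+1}\,$, the exponential moment of $\tau_1\,$, and
then \eqref{eq:change}. For a sufficiently small $c_0>0$ and all $\mu'$ near $\mu$, they yield
\begin{equation}\label{eq:defective}
\pr_{\mu'}\bigl[(i,j]\text{ is defective}\bigr]\le C_0\,e^{-c_0l}.
\end{equation}

By the Borel-Cantelli lemma, $E(Y_n\cdots Y_1)$ converges exponentially fast,
$\pr_\mu$-almost surely, to a random subspace $E_\infty\,$. By \eqref{eq:slow}, the vectors
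of $E_\infty$ grow at a rate strictly below $\lambda_1\,$. Hence (R2) gives
$\pr_\mu[x\in E_\infty]=0$ for each $x\ne0$. By compactness of projective space,
$\sup_x\pr_\mu[\vartheta(x,E_\infty)\le3\ep_0]\to0$ as $\ep_0\to0$. We can therefore fix
first $\ep_0>0$, and then a large integer $b$, such that
$$
\sup_x\pr_\mu\bigl[\vartheta(x,E_{0,b})<2\ep_0\bigr]\le\Bigl(\frac\beta{12}\Bigr)^{2},\quad
\sum_{l>b}e^{-c_0l}\le\ep_0\,,\quad
\sum_{l>b}C_0\,e^{-c_0l/2}\le\frac{c_0\beta}{12}\,.
$$
By \eqref{eq:change}, the first of these probabilities is at most $\beta/6$ under
$\pr_{\mu'}\,$, for $\mu'$ in a smaller neighbourhood of $\mu$.

\smallskip
\emph{Counting the exceptions.} An index $j\ge b$ is of the \emph{first kind} if some
interval $(i,j]$ with $i\ge0$ and length greater than $b$ is defective. It is of the
\emph{second kind} if $\vartheta(x_j,E_{j-b,j})<2\ep_0\,$. If it is of neither kind, then
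$\vartheta(x_j,E_{0,j})\ge\ep_0\,$, and \eqref{eq:good} follows from \eqref{eq:slow}
and (R3). We may assume $t\ge3b/\beta$, so that at most $\beta t/3$ indices are smaller
than $b$.

Suppose that $(n-t,n]$ contains more than $\beta t/3$ indices of the first kind. Take the
largest one with an associated defective interval $(i,j]$, then the largest one not
exceeding $i$, and so on. We get disjoint defective intervals, each longer than $b$, with
right endpoints in $(n-t,n]$ and total length greater than $\beta t/3$. Disjoint intervals
are defective independently. Summing over all such families and using \eqref{eq:defective},
we bound the probability by
$$
e^{-c_0\beta t/6}\Bigl(1+\sum_{l>b}C_0\,e^{-c_0l/2}\Bigr)^{t}\le e^{-c_0\beta t/12}.
$$

Whether $j$ is of the second kind depends only on $Y_{j-b+1},\dots,Y_n\,$, and this event
has conditional probability at most $\beta/6$ given $Y_{j+1},\dots,Y_n\,$. Within each
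residue class modulo $b$, the number of such indices is thus dominated by a binomial
variable with success probability $\beta/6$. Their total number in $(n-t,n]$ exceeds
$\beta t/3$ with probability at most $Ce^{-ct}$.
\end{proof}

\section{The comparison theorem -- discussion and examples}\label{sec:compare}

In this section and the next, constants depend on $\St$ and $\mu$ only, and can be chosen
uniformly for $\mu$ in any compact subset of $\MM$.

\begin{thm}\label{thm:compare}
Under Assumption \ref{ass}, for each $\mu\in\MM$ there is $C$ such that the following hold.

\emph{(a)} For every $n\ge1$ and every probability measure $\pi$ on $\Gamma$,
$$
|\HH(\pi)-\HH(\mu_n)|\le C\sqrt{n\,\DD(\pi\|\mu_n)}\,.
$$

\emph{(b)} For every $n\ge1$, we have $\;0\le\HH(\mu_n)-nh\le C\log(2n)$.

\emph{(c)} For every cross section $S$ and every probability measure $\Prob$ on $S$ with
$\ell(\Prob)<\infty$,
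$$
\left|\frac{\HH(\overline\Prob)}{\ell(\Prob)}-h\right|
\le C\sqrt{\frac{\DD(\Prob\|\Q_S)+1+\log\ell(\Prob)}{\ell(\Prob)}}\,.
$$
\end{thm}

The geometry of \S\ref{sec:flats} enters only through the next result. We think of
$\mathsf K_n(\cdot|z)$ as a guess for $Z_n\,$, made by someone who sees $z=Z_ng$ but does
not know $g$.

\begin{thm}\label{thm:decode}
Under Assumption \ref{ass}, for each $\mu\in\MM$ there are $\kappa\in(0,1]$, a constant
$C$, and probability measures $\mathsf K_n(\cdot|z)$ on $\Gamma$, where $n\ge1$ and
$z\in\Gamma$, such that
$$
\Ex_{\mu'}\bigl(\mathsf K_n(Z_n|Z_ng)^{-\kappa}\bigr)\le(2n)^C
$$
for all $n\ge1$, all $g\in\Gamma$ and all $\mu'$ in a neighbourhood of $\mu$ in $\MM$.
\end{thm}

\medskip
\noindent\textbf{A. Perturbations with memory}

\begin{app}\label{app:memory}
Let $(\widetilde X_n)$ be any process with values in $\St$, not necessarily stationary,
and let $\Prob_n$ be the law of its first $n$ terms. Then $\overline\Prob_n$ is the law of
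$\widetilde X_1\cdots\widetilde X_n\,$. Taking images does not increase divergence, so
Theorem \ref{thm:compare}(a) shows that
$$
\DD(\Prob_n\|\mu^{\otimes n})/n\to0\quad\Longrightarrow\quad\HH(\overline\Prob_n)/n\to h\,.
$$
For example, take the model of simulation errors from \cite{HiWo}. After a history $x$ of
length $k$, the next step has law $(1-\delta_k)\,\mu+\delta_k\,q'(\cdot|x)$, where
$\delta_k\in[0,1]$ and the $q'(\cdot|x)$ are arbitrary probability measures on $\St$.
This law has divergence at most $\delta_k^2/\min_s\mu(s)$ from $\mu$. By the chain rule,
$$
\left|\frac{\HH(\overline\Prob_n)}{n}-h\right|
\le C\Bigl(\frac1n\sum_{k<n}\delta_k^2\Bigr)^{1/2}+C\,\frac{\log(2n)}{n}\,.
$$
If the $\delta_k$ are random, this applies to each realisation.
\end{app}

\medskip
\noindent\textbf{B. Limits of the estimate}

\begin{exa}\label{ex:sharp}
The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
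$\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate an irreducible
subgroup of $\SL_2(\R)$. Give them the weights $\mu=(\frac13,\frac23)$ and
$\mu'=(\frac13+\ep,\frac23-\ep)$, and take $\pi=\mu'_n\,$. The entropies differ by an
amount of order $n\ep$, and the divergence is of order $n\ep^2$. Thus the square root in
Theorem \ref{thm:compare}(a) cannot be replaced with a higher power of the divergence rate.
For equal weights on the $1\times1$ matrices $2$ and $1/2$, we have $h=0$ and
$\HH(\mu_n)\sim\frac12\log n$, so the logarithm in (b) is needed.
\end{exa}

\begin{exa}\label{ex:wreath}
Assumption \ref{ass} cannot be dropped. Let $t_1,t_2,t_3\in\R$ be algebraically
independent. The matrices $\left(\begin{smallmatrix}t_i&0\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ generate the wreath product
$\Z\wr\Z^3$. Let $\mu$ be uniform on these four matrices and their inverses. Then $h>0$ by
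\cite{KaVe}. The group is amenable, so $\mu_{2n}(e)=e^{-o(n)}$ by {\sc Kesten}~\cite{Ke}.
The point mass $\pi$ at the identity has $\DD(\pi\|\mu_{2n})=o(n)$, but $\HH(\pi)=0$.
\end{exa}

\section{Fluctuations, and dependence on the step distribution}\label{sec:fluct}

Theorem \ref{thm:compare}(a) will be deduced from the following bound.

\begin{thm}\label{thm:gauss}
Under Assumption \ref{ass}, for each $\mu\in\MM$ there is $C$ such that for all $n\ge1$
and $\theta\in\R$,
$$
\Lambda_n(\theta):=\log\Ex\,\exp\Bigl(\theta\bigl(I_n-\HH(\mu_n)\bigr)\Bigr)\le Cn\theta^2.
$$
In particular, $\pr\bigl[\,|I_n-\HH(\mu_n)|\ge u\,\bigr]\le2\exp\bigl(-u^2/(4Cn)\bigr)$ for
all $u>0$.
\end{thm}

\begin{app}\label{app:renyi}
For $\alpha>0$, $\alpha\ne1$, the R\'enyi entropy of $\mu_n$ is
$$
\HH_\alpha(\mu_n)=\frac1{1-\alpha}\log\sum_g\mu_n(g)^\alpha
=\HH(\mu_n)+\frac{\Lambda_n(1-\alpha)}{1-\alpha}\,.
$$
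Hence the asymptotic R\'enyi entropies $h_\alpha=\lim_n\HH_\alpha(\mu_n)/n$ of \cite{GPT}
satisfy $|h_\alpha-h|\le C\,|\alpha-1|$.
\end{app}

\begin{thm}\label{thm:smooth}
Under Assumption \ref{ass}, the following hold.

\emph{(a)} The function $h$ is continuously differentiable on $\MM$. For $\mu,\mu'$ in a
compact subset of $\MM$ with $0<\ep=\|\mu-\mu'\|_1\le1/2$,
$$
\|\nabla h(\mu)-\nabla h(\mu')\|\le C\,\ep\log^2(1/\ep)\,.
$$

\emph{(b)} For each $\mu\in\MM$, the limit $\varsigma^2=\lim_n\mathrm{Var}(I_n)/n$ exists
and is finite, and $(I_n-nh)/\sqrt n$ converges in law to the centred normal distribution
with variance $\varsigma^2$. If $\nabla h(\mu)\ne0$, then $\varsigma^2>0$.
\end{thm}

The variance can vanish: for equal weights on the two $2\times2$ matrices of
Example~\ref{ex:sharp}, the information is deterministic.

\section{Appendix}\label{sec:appendix}

We prove Theorem \ref{thm:decode} first, and then Theorems \ref{thm:gauss},
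\ref{thm:compare} and \ref{thm:smooth}.

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:decode}}]
\emph{Step 1: all places at once.} Take $\delta\in(0,1)$ as in Proposition \ref{pro:few},
and apply Proposition \ref{pro:follow} with $\beta=\delta/3$ at each place $v$. We get an
integer $M_v$ and frames $\gamma_v(g)$, $g\in\Gamma^\circ$.

These can be chosen measurably in $v$. Indeed, they range over a Polish space. The
probability in \eqref{eq:follow} is a sum of non-negative continuous functions of $\mu'$,
so that it suffices to require that inequality for $\mu'$ in a countable dense set.
Thus, the triples $\bigl(v,M,(\gamma(g))_g\bigr)$ that satisfy all the inequalities
\eqref{eq:follow} form a Borel set which projects onto $\Omega$. The Jankov-von Neumann
theorem \cite[Thm.~18.1]{Kec} says that such a set has a universally measurable section.

Fix $M$ such that $\Omega_M=\{v:M_v\le M\}$ has measure at least $1-\delta/3$, and from now
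on let $\|\mu'-\mu\|_1<1/M$. For $z\in\Gamma^\circ$, let $L(z)$ be the set of
Proposition \ref{pro:few} for this $M$ and the frames $\gamma_v(z)$.

Let $g\in\Gamma^\circ$ and $1\le t\le n$. By Fubini's theorem and Markov's inequality,
outside an event of probability at most $(3/\delta)Me^{-t/M}$, the places $v\in\Omega_M$ at
which the event in \eqref{eq:follow} occurs have measure at most $\delta/3$. In that case
$$
\frac1t\sum_{j=n-t+1}^n m\bigl\{v:\dist_v\bigl(W_j,\gamma_v(W_ng)\bigr)\ge M\bigr\}\le\delta\,,
$$
so one of the terms is at most $\delta$. This proves
\begin{equation}\label{eq:visit}
\pr_{\mu'}\bigl[W_j\notin L(W_ng)\text{ for all }j\in(n-t,n]\bigr]\le Ce^{-ct}.
\end{equation}
Choose a representative $y$ of each coset of $\Gamma^\circ$, with $y=e$ for $\Gamma^\circ$
itself, and put $L(zy)=L(z)$ for $z\in\Gamma^\circ$. Then \eqref{eq:visit} holds for all
$g\in\Gamma$.

\smallskip
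\emph{Step 2: return to the original time.} Let $\St^{\le t}$ be the set of products of at
most $t$ elements of $\St$, including $e$. Given $g\in\Gamma$ and integers $n,t\ge1$,
consider these events, where $A$ and $A'$ are integers.
\begin{itemize}
\item[(i)] $\tau_{j+1}-\tau_j>t$ for some $j\le n$.
\item[(ii)] For some $J\in[At,n]$ and some $w\in\St^{\le t}$, no $j\in(J-At,J]$ satisfies
$W_j\in L(W_Jwg)$.
\item[(iii)] $\tau_{j+At}-\tau_j>A't$ for some $j\le n$.
\end{itemize}
By \eqref{eq:visit}, event (ii) has probability at most $Cn\,(|\St|+1)^te^{-cAt}$. We fix
$A$ large, and then $A'$ large. Using the exponential moment of $\tau_1$ for (i) and (iii),
we find that the union of the three events has probability at most $Cn\,e^{-ct}$, uniformly
for $\mu'$ near $\mu$.

Suppose that none of them occurs. Let $J\le n$ be the last index with $\tau_J\le n$. Then
$Z_n=W_Jw$ with $w\in\St^{\le t}$. If $J\ge At$, choose $j\in(J-At,J]$ with
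$W_j\in L(Z_ng)$, and otherwise let $j=0$. In both cases $n-\tau_j\le(A'+1)t$. Hence $Z_n$
belongs to $L_{n,t}(Z_ng)$, where
$$
L_{n,t}(z)=\Bigl\{x\in L(z)\cup\{e\}:\hgt(x)\le n\max_{s\in\St}\hgt(s)\Bigr\}
\cdot\St^{\le(A'+1)t}.
$$
By Proposition \ref{pro:few}, we have $|L_{n,t}(z)|\le Cn^Ce^{Ct}$, uniformly in $z$.

\smallskip
\emph{Step 3: the guess.} Let $\mathsf K_n(\cdot|z)$ be the mixture, with weights $2^{-t}$,
$t\ge1$, of the uniform distributions on the sets $L_{n,t}(z)$. Let $t^*$ be the least $t$
with $Z_n\in L_{n,t}(Z_ng)$. Then
$$
\mathsf K_n(Z_n|Z_ng)^{-1}\le Cn^Ce^{Ct^*}\qquad\text{and}\qquad
\pr_{\mu'}[t^*>t]\le Cn\,e^{-ct}.
$$
The statement follows for any sufficiently small $\kappa$.
\end{proof}

The remaining proofs use Theorem \ref{thm:decode} in the following form. Let
$n=n_1+\dots+n_k$ with all $n_i\ge1$, and write $Z_n=V_1\cdots V_k\,$, where $V_i$ is the
product of the $i$-th block of $n_i$ steps. The variables $I^{(i)}=-\log\mu_{n_i}(V_i)$ are
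independent, and we define the \emph{defect} $\Psi$ by
\begin{equation}\label{eq:defect}
I_n=I^{(1)}+\dots+I^{(k)}-\Psi\,.
\end{equation}

\begin{lem}\label{lem:defect}
We have $\Psi\ge0$ and $\;\log\Ex\bigl(e^{\kappa\Psi/2}\bigr)\le C\sum_{i=1}^k\log(2n_i)$.
\end{lem}

\begin{proof}
Let $P$ be the conditional probability of the observed value of $(V_1,\dots,V_k)$ given
$Z_n\,$. Then $\Psi=-\log P\ge0$. For each $z$, the product
$\prod_i\mathsf K_{n_i}\bigl(y_i\,|\,(y_1\cdots y_{i-1})^{-1}z\bigr)$ is a probability
distribution in $(y_1,\dots,y_k)\in\Gamma^k$. At the observed values it equals
$$
K_*=\prod_{i=1}^k\mathsf K_{n_i}(V_i\,|\,V_iV_{i+1}\cdots V_k)\,.
$$
Therefore $\Ex(K_*/P)\le1$, and so $\Ex\bigl((K_*/P)^\kappa\bigr)\le1$. Next, integrate
$K_*^{-\kappa}$ over $V_1\,$, then over $V_2\,$, and so on. Theorem \ref{thm:decode} gives
$\Ex(K_*^{-\kappa})\le\prod_i(2n_i)^C$. As $e^{\Psi}=(K_*/P)\,K_*^{-1}$, the Cauchy-Schwarz
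inequality concludes the proof.
\end{proof}

By Jensen's inequality, $\Ex(\Psi)\le C\sum_i\log(2n_i)$. When $k=2$, the same inequality
gives $\Ex\exp\bigl(\Psi/(C\log(2n))\bigr)\le2$ for large $C$. Expanding the exponential,
we get in this case
\begin{equation}\label{eq:two}
\Ex(\Psi^2)\le C\log^2(2n)\,,\qquad
\log\Ex\bigl(e^{u(\Psi-\Ex\Psi)}\bigr)\le Cu^2\log^2(2n)
\quad\text{for }|u|\le\frac{c}{\log(2n)}\,.
\end{equation}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:gauss}}]
We begin with $|\theta|\le n^{-1/3}$. Let $A_n$ be the supremum of
$\Lambda_n(\theta)/(n\theta^2)$ over the non-zero $\theta$ in this range. It is finite by
\eqref{eq:trivial} and Hoeffding's lemma. Use \eqref{eq:defect} with
$n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, and put $\eta=n^{-1/4}$.
By H\"older's inequality,
$$
\Lambda_n(\theta)\le(1-\eta)\sum_{i=1}^2\Lambda_{n_i}\Bigl(\frac\theta{1-\eta}\Bigr)
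+\eta\,\log\Ex\,\exp\Bigl(-\frac\theta\eta(\Psi-\Ex\Psi)\Bigr).
$$
For large $n$ we have $|\theta|/(1-\eta)\le n_i^{-1/3}$ and
$|\theta|/\eta\le n^{-1/12}\le c/\log(2n)$. Thus \eqref{eq:two} yields
$$
A_n\le\frac{\max\{A_{n_1},A_{n_2}\}}{1-n^{-1/4}}+C\,n^{-3/4}\log^2(2n)\,.
$$
Along any sequence of successive halvings, the sums of $n^{-1/4}$ and of
$n^{-3/4}\log^2(2n)$ are bounded by an absolute constant. Hence $\sup_nA_n<\infty$.

Next, let $n^{-1/3}<|\theta|\le\kappa/4$, and put $l=\lfloor|2\theta|^{-3}\rfloor$.
Split $n$ into $k\le2n/l$ blocks of lengths $n_i\le l$. The Cauchy-Schwarz inequality gives
$$
2\Lambda_n(\theta)\le\sum_{i=1}^k\Lambda_{n_i}(2\theta)
+\log\Ex\bigl(e^{-2\theta(\Psi-\Ex\Psi)}\bigr).
$$
The sum is at most $Cn\theta^2$ by the first part. Since $\Psi\ge0$, the last term is at
most $2\theta\,\Ex(\Psi)$ when $\theta>0$, and at most $\log\Ex(e^{2|\theta|\Psi})$ when
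$\theta<0$. By Jensen's inequality and Lemma \ref{lem:defect}, both are bounded by
$$
\frac{4|\theta|}\kappa\,\log\Ex\bigl(e^{\kappa\Psi/2}\bigr)\le C|\theta|\,k\log(2l)
\le Cn\,\theta^4\log\frac1{|\theta|}\le Cn\theta^2.
$$

Finally, for $|\theta|>\kappa/4$ we have $\Lambda_n(\theta)\le Cn|\theta|\le Cn\theta^2$ by
\eqref{eq:trivial}. The tail estimate follows from Markov's inequality.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:compare}}]
(a) We may assume that $D=\DD(\pi\|\mu_n)$ is finite. Put $f=-\log\mu_n-\HH(\mu_n)$ on the
support of $\mu_n\,$. Then $\sum_g\pi(g)f(g)=\HH(\pi)+D-\HH(\mu_n)$. Jensen's inequality
gives, for every real $\theta$,
$$
\theta\sum_g\pi(g)f(g)\le D+\Lambda_n(\theta)\le D+Cn\theta^2.
$$
Optimising over $\theta$, we get $|\HH(\pi)-\HH(\mu_n)|\le2\sqrt{CnD}+D$.
By \eqref{eq:trivial} we have $D\le Cn$, so that also $D\le\sqrt{CnD}$.

(b) Take expectations in \eqref{eq:defect}, for $k$ blocks of length $n$. We obtain
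$\HH(\mu_{kn})\ge k\,\HH(\mu_n)-Ck\log(2n)$. Divide by $k$, and let $k\to\infty$.

(c) Write $\ell=\ell(\Prob)$. Let $p$ be the law of $|x|$ under $\Prob$, and for $p(n)>0$
let $\Prob^{(n)}$ be $\Prob$ conditioned on $|x|=n$. Comparison with the geometric
distribution gives $\HH(p)\le1+\log\ell$. Furthermore,
$$
0\le\HH(\overline\Prob)-\sum_np(n)\,\HH\bigl(\overline{\Prob^{(n)}}\bigr)\le\HH(p)\,,\qquad
\sum_np(n)\,\DD\bigl(\Prob^{(n)}\|\mu^{\otimes n}\bigr)=\DD(\Prob\|\Q_S)+\HH(p)\,.
$$
Apply (a) and (b) to each $\overline{\Prob^{(n)}}$, and average with the inequalities of
Cauchy-Schwarz and Jensen. The result is
$$
|\HH(\overline\Prob)-\ell h|\le C\sqrt{\ell\,\bigl(\DD(\Prob\|\Q_S)+1+\log\ell\bigr)}
+C(1+\log\ell)\,.
$$
As $1+\log\ell\le\ell$, the first term absorbs the second.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:smooth}}]
(a) Let $\psi_n(\mu)=2\HH(\mu_n)-\HH(\mu_{2n})=\Ex_\mu(\Psi)$, where $\Psi$ is the defect
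for two blocks of length $n$. This is a smooth function on $\MM$, and
\begin{equation}\label{eq:series}
\frac{\HH(\mu_{2^k})}{2^k}=\HH(\mu)-\sum_{j<k}\frac{\psi_{2^j}(\mu)}{2^{j+1}}\,.
\end{equation}
Let $\xi$ be a function on $\St$ with sum $0$ and $\|\xi\|_1=1$, and denote derivatives in
the direction $\xi$ by dots. The variables $w_i=\xi(X_i)/\mu(X_i)$ are independent, centred
and bounded. Put
$$
U_1=\sum_{i\le2n}w_i\,,\qquad U_2=\sum_{i,j\le2n,\ i\ne j}w_iw_j\,,
$$
so that $\Ex(U_1^2)\le Cn$ and $\Ex(U_2^2)\le Cn^2$. The first two derivatives of the
probability of an event $\mathcal E$ in the first $2n$ steps are
$\Ex(U_1\mathbf 1_{\mathcal E})$ and $\Ex(U_2\mathbf 1_{\mathcal E})$.

Let $P$ be the law of $(Z_n,Z_{2n})$ and $Q$ the law of $Z_{2n}\,$. Differentiating
$\psi_n=\HH(P)-\HH(Q)$, we find
$$
\dot\psi_n=\Ex(U_1\Psi)\,,\qquad
\ddot\psi_n=\Ex(U_2\Psi)-\sum\frac{\dot P^2}{P}+\sum\frac{\dot Q^2}{Q}\,.
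$$
Each of the last two sums is the second moment of a conditional expectation of $U_1\,$,
hence at most $Cn$. With \eqref{eq:two} we get
$$
|\dot\psi_n|\le C\sqrt n\,\log(2n)\qquad\text{and}\qquad|\ddot\psi_n|\le Cn\log(2n)\,,
$$
uniformly on compact convex subsets of $\MM$. So the gradients in \eqref{eq:series}
converge locally uniformly, and $h$ is $C^1$. Moreover,
$$
\|\nabla h(\mu)-\nabla h(\mu')\|\le C\sum_{j\ge0}(j+1)\min\{\ep,2^{-j/2}\}
\le C\,\ep\log^2(1/\ep)\,.
$$

(b) Put $a_n=\mathrm{Var}(I_n)$. By Theorem \ref{thm:gauss}, $a_n\le Cn$, and the centred
fourth moment of $I_n$ is at most $Cn^2$. From \eqref{eq:defect} and \eqref{eq:two},
$$
a_n\le a_{n_1}+a_{n_2}+C\sqrt n\,\log(2n)\qquad\text{whenever }n=n_1+n_2\,.
$$
The error term is increasing in $n$, and summable after division by $n^2$. Under these
conditions, the subadditive lemma of {\sc de Bruijn and Erd\H os}~\cite{BrEr} says that
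$a_n/n$ converges. Call the limit $\varsigma^2$.

Now split $n$ into $k=O(n^{1/3})$ blocks of length $\lceil n^{2/3}\rceil$, the last one
possibly shorter. The defect is non-negative with mean $O(n^{1/3}\log n)$, so that
$(\Psi-\Ex\Psi)/\sqrt n\to0$ in probability. The variances of the independent variables
$I^{(i)}$ add up to $n\varsigma^2+o(n)$, and their centred fourth moments to $O(n^{5/3})$.
Lyapunov's central limit theorem, or Chebyshev's inequality when $\varsigma=0$, gives the
stated limit for $\bigl(I_n-\HH(\mu_n)\bigr)/\sqrt n$. By Theorem \ref{thm:compare}(b) we
may centre at $nh$ instead.

Finally, the derivative of $\HH(\mu_n)$ in the direction $\xi$ is the covariance of $I_n$
with $w_1+\dots+w_n\,$, which is at most $C\sqrt{n\,a_n}$ in absolute value. Dividing by
$n=2^k$ and using the convergence of the gradients from (a), we obtain
$\|\nabla h(\mu)\|\le C\varsigma$.
\end{proof}

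\begin{thebibliography}{99}

\bibitem{ALSW} B. Anderson-Sackaney, T. de Laat, E. Samei and M. Wiersma:
\emph{Entropies and Poisson boundaries of random walks on groups with rapid decay.}
Preprint (2024).

\bibitem{Av} A. Avez: \emph{Entropie des groupes de type fini.}
C. R. Acad. Sci. Paris S\'er. A \textbf{275} (1972).

\bibitem{BeQu} Y. Benoist and J.-F. Quint: \emph{Random Walks on Reductive Groups.}
Springer, 2016.

\bibitem{BoeAm} G. B\"ocherer and R. A. Amjad: \emph{Informational divergence and entropy
rate on rooted trees with probabilities.} arXiv:1310.2882.

\bibitem{Bo} A. Borel: \emph{Linear Algebraic Groups.} 2nd ed., Springer, 1991.

\bibitem{BrSch} S. Brofferio and B. Schapira: \emph{Poisson boundary of
$\GL_d(\mathbf Q)$.} Israel J. Math. \textbf{185} (2011).

\bibitem{BrEr} N. G. de Bruijn and P. Erd\H os: \emph{Some linear and some quadratic
recursion formulas, II.} Indag. Math. \textbf{14} (1952).

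\bibitem{De} Y. Derriennic: \emph{Quelques applications du th\'eor\`eme ergodique
sous-additif.} Ast\'erisque \textbf{74} (1980).

\bibitem{ErKa} A. Erschler and V. A. Kaimanovich: \emph{Continuity of asymptotic
characteristics for random walks on hyperbolic groups.} Funct. Anal. Appl. \textbf{47} (2013).

\bibitem{GPT} K. Golubeva, M. Pan and O. Tamuz: \emph{Asymptotic R\'enyi entropies of
random walks on groups.} arXiv:2307.15827.

\bibitem{Go} S. Gou\"ezel: \emph{Analyticity of the entropy and the escape rate of random
walks in hyperbolic groups.} Discrete Analysis (2017).

\bibitem{GuRa} Y. Guivarc'h and A. Raugi: \emph{Fronti\`ere de Furstenberg, propri\'et\'es
de contraction et th\'eor\`emes de convergence.} Z. Wahrsch. Verw. Gebiete \textbf{69} (1985).

\bibitem{HiWo} T. Hirschler and W. Woess: \emph{Comparing entropy rates on finite and
infinite rooted trees.} arXiv:1611.07214.

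\bibitem{Ja} J. C. Jantzen: \emph{Representations of Algebraic Groups.} 2nd ed.,
Amer. Math. Soc., 2003.

\bibitem{Ka} V. A. Kaimanovich: \emph{The Poisson formula for groups with hyperbolic
properties.} Ann. of Math. \textbf{152} (2000).

\bibitem{KaVe} V. A. Kaimanovich and A. M. Vershik: \emph{Random walks on discrete groups:
boundary and entropy.} Ann. Probab. \textbf{11} (1983).

\bibitem{Kec} A. S. Kechris: \emph{Classical Descriptive Set Theory.} Springer, 1995.

\bibitem{Ke} H. Kesten: \emph{Full Banach mean values on countable groups.}
Math. Scand. \textbf{7} (1959).

\bibitem{Le} F. Ledrappier: \emph{Regularity of the entropy for random walks on hyperbolic
groups.} Ann. Probab. \textbf{41} (2013); arXiv:1110.3156.

\bibitem{MaSi} P. Mathieu and A. Sisto: \emph{Deviation inequalities for random walks.}
Duke Math. J. \textbf{169} (2020).

\bibitem{Mo} A. Moriwaki: \emph{Arithmetic height functions over finitely generated
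fields.} Invent. Math. \textbf{140} (2000).

\bibitem{Si} E. Silva: \emph{Continuity of asymptotic entropy on wreath products.}
arXiv:2501.01712.

\end{thebibliography}
\end{document}
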